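\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\qed}{\hfill$\square$\par}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\sm}{\mathsf{m}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\rmi}{\mathrm{i}}
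\newcommand{\rmd}{\mathrm{d}}
\newcommand{\np}[1]{\|#1\|_{\pi}}

\begin{document}

\title{Sharp Finite-Size Decoupling for Iterative CDMA Multiuser Detectors with Binary Spreading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the order of the finite-size error of the generating functional analysis (GFA) of iterative multiuser detectors. The channel is synchronous CDMA with $K$ users, random binary spreading codes of length $N\asymp K$, and Gaussian noise of positive variance. The detector runs for a fixed number of stages, with deterministic coefficients and a bounded, nonconstant, piecewise Lipschitz transfer function. Soft and hard parallel interference cancellers are both included.

We prove that the joint law of the bits and hard decisions of any $L$ users, over all stages and averaged over the codes, is at total variation distance $\Theta(L/N)$ from that of $L$ independent copies of the GFA single-user process. The bit error rate is therefore predicted to within $O(1/N)$, and $L$ users decouple if and only if $L=o(N)$. We also prove that replacing the binary codes by Gaussian ones changes the joint law of the decisions of all $K$ users by only $O(N^{-1/2})$ in total variation. The main tool is a local limit theorem, in dimension proportional to $N$, for the weighted row and column sums of a random sign matrix.
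\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} accuracy with which large-system theory describes an iterative multiuser detector of finite size is the subject of this paper. In a code-division multiple-access (CDMA) channel, $K$ users share $N$ chips. A parallel interference canceller (PIC) repeatedly subtracts the interference estimated from hard \cite{VA} or soft \cite{DSR} tentative decisions. Every stage uses the same codes, so the past decisions of a user return to it through the other users. This effect is the Onsager reaction, and detectors designed to cancel it were given in \cite{Kab,TO}.

Mimura and Okada \cite{MO} studied these detectors by the generating functional analysis (GFA). Their main result, \cite[Proposition 1]{MO}, describes soft-PIC in the limit $N\to\infty$ by a single-user process with memory. They interpreted it as a dynamical version of the decoupling principle of Guo and Verd\'u \cite{GV}. Their derivation assumes self-averaging, uses a formal saddle point, and gives no error estimate.

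Limits of this kind have been proved in many settings. Gaussian matrices were treated by conditioning in \cite{Bol,BM,CMW}. Non-Gaussian matrices with polynomial or Lipschitz nonlinearities were treated in \cite{BLM,CL,DGPZ}. The closest quantitative results known to us are those of Han \cite{Han} and Reeves \cite{Ree}. For sub-Gaussian matrices, and for nonlinearities and test functions of class $C^3$, Han compares $L$ coordinates of an iteration with those of its Gaussian version. His error is $L^3N^{-1/2}$ up to logarithms, and he leaves the optimal dependence on $L$ open. His error with respect to the limiting process after $T$ stages is $N^{-1/c^T}$ up to logarithms. For Gaussian matrices and Lipschitz nonlinearities, Reeves constructs a coupling with error $O(N^{-1/2})$ per coordinate.

Less is known for hard decisions. For Gaussian matrices the limit is established in \cite{Yang,RTA}. Ranasinghe, Takahashi and de Abreu \cite{RTA} observe numerically a bias of order about $1/N$ for message passing with a hard slicer, and leave rates open. Perturbation arguments are poorly suited to this case. A change of size $\epsilon$ in the inputs flips a fraction of order $\epsilon$ of the decisions, which changes the next inputs by $\sqrt{\epsilon}$.

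In this paper, we prove that the error of the GFA for $L$ users is of order exactly $L/N$ in total variation, for the binary codes of \cite{MO} and for soft and hard decisions alike. We also prove that binary and Gaussian codes differ by $O(\sqrt L/N)$ for every $L\le K$. No smoothness of test functions is needed, and no noise is added to the iteration. We assume a fixed number of stages, positive channel noise, deterministic coefficients, and a bounded, nonconstant, piecewise Lipschitz transfer function. The general entry distributions and growing numbers of stages allowed in \cite{Han} are not considered.

The proofs build on several earlier ideas. The Gaussian case starts from the conditioning method \cite{Bol,BM}. We control $L$ users through $2L$ users, in the spirit of the hierarchy by which Lacker \cite{Lac} obtained the rate $L/N$ for mean-field diffusions without disorder; see \cite{AH} for quantitative results on diffusions with asymmetric disorder. Our Fourier analysis follows the pattern of the enumeration of graphs and binary matrices with given margins \cite{MW,CGM,IM}. Such enumeration, with vertices grouped by their histories, has been used to follow majority dynamics \cite{SS,GS}, and we group users in the same way. Our margins carry real weights produced by the detector, so we need an additional argument to locate the places where the characteristic function is large.

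The rest of the paper is arranged as follows. Sections \ref{sec:model} and \ref{sec:alg} describe the channel and the detectors, and Section \ref{sec:main} states the results. Section \ref{sec:gauss} treats Gaussian codes, and Section \ref{sec:llt} gives the local limit theorem. Sections \ref{sec:soft} and \ref{sec:hard} apply it to soft and hard decisions. Section \ref{sec:dec} completes the proofs of the theorems, and Section \ref{sec:concl} concludes. The lemmas are proved in the appendices.

\section{System Model and Notations}\label{sec:model}

The received vector is
\begin{equation}
 y=N^{-1/2}Sb+\sigma_0 n\in\R^N,\qquad \sigma_0>0 .
\end{equation}
The bits $b_k$ and the chips $S_{\mu k}$, for $k\le K$ and $\mu\le N$, are independent uniform signs, and $n\sim\cN(0,I)$ is independent of them. The load $\beta=K/N$ stays in a fixed compact subinterval of $(0,\infty)$. We write $\PP$ for the joint law of $(S,b,n)$, and $\PP_G$ for the law in which the entries of $S$ are standard Gaussian instead.

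Constants $c,C>0$ may change from line to line. They may depend on the detector, on $\sigma_0$, on the range of $\beta$ and on other fixed parameters, but never on $N$, $K$ or $L$. In the proofs $N$ is large. We put $\ell=\ln N$, and $\tO(\cdot)$ hides a fixed power of $\ell$. A quantity is \emph{negligible} if it is $O(N^{-j})$ for every $j$. An event is \emph{overwhelming} if its complement has negligible probability.

The Euclidean and Frobenius norms are written $|\cdot|$, and $\np{t}=\dist(t,\pi\Z)$. A vector or matrix of ones is written $\one$. The projection onto the column space of $V$ is $P_V$. The Hellinger distance is given by $H^2(P,P')=\int(\sqrt{\rmd P}-\sqrt{\rmd P'})^2$. By the Cauchy--Schwarz inequality, for $|g|\le1$ and any event $E$,
\begin{equation}\label{eq:hell}
 |\E_Pg-\E_{P'}g|\le 2H\sqrt{\Var_{P'}g}+2H^2,\qquad P(E)\le 2P'(E)+2H^2 .
\end{equation}
We shall integrate over cosets of closed subgroups that span a Euclidean space. Haar measure $\lambda$ on such a coset is always normalized to have the same average density as Lebesgue measure. For example, each point of $h\Z$ has mass $h$.

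\section{Detection Algorithms}\label{sec:alg}

\begin{definition}\label{def:alg}
(Iterative detector) Fix a number of stages $T$, a transfer function $f$, and real coefficients $J_{ts},\hat\Gamma_{ts}$. Starting from $x^0=0\in\R^K$, compute for $0\le t<T$
\begin{equation}\label{eq:alg}
\begin{gathered}
 r^t=y-N^{-1/2}Sx^t,\qquad v^t=N^{-1/2}S^\top r^t,\\
 u^t=\sum_{s\le t}(J_{ts}v^s-\hat\Gamma_{ts}x^s),\qquad x^{t+1}=f(u^t),
\end{gathered}
\end{equation}
where $f$ acts on each coordinate. We call $u^t_k$ the field, $x^{t+1}_k$ the soft decision, and $\sgn u^t_k$ the hard decision of user $k$. Under $\PP_G$ we use the same recursion. \qed
\end{definition}

\begin{assumption}\label{ass}
The function $f$ is bounded and not constant. There is a partition of $\R$ into finitely many intervals of positive length, called \emph{cells}, on each of which $f$ is Lipschitz and $\sgn$ is constant. For every $t$, we have $J_{tt}\ne0$ and $\sum_{s\le t}J_{ts}\ne0$. \qed
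\end{assumption}

\begin{example}
Let $W=S^\top S/N$. Then $v^0$ is the matched filter output and $v^t=v^0-Wx^t$. The choice $J=I$, $\hat\Gamma=-I$ gives
\[
 u_k^t=v_k^0-\sum_{k'\ne k}W_{kk'}x^t_{k'} .
\]
This is soft-PIC for $f(u)=\tanh(u/\sigma^2)$ and hard-PIC for $f=\sgn$. Another choice of $\hat\Gamma$ gives the Onsager-reaction-cancelling PIC. The belief-propagation-based detector is covered when its coefficients are replaced by deterministic values, as they are in the analysis of \cite{MO}. \qed
\end{example}

The \emph{record} $d_k$ of user $k$ consists of $b_k$ and the cells that contain $u^0_k,\dots,u^{T-1}_k$. It takes values in a finite set $\cD$ and determines all hard decisions of the user. The cells may be refined in any fixed way.

\section{Effective Single-User Problem and Main Results}\label{sec:main}

\begin{definition}\label{def:gfa}
(Effective single-user process \cite{MO}) Let $b$ be a uniform sign, and let $z\sim\cN(0,R)$ be independent of it. The vectors $x,a,v,u$, indexed by $0\le t<T$, obey
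\begin{equation}\label{eq:gfa1}
 a=b\one-x,\qquad v=z+Ba,\qquad u=Jv-\hat\Gamma x,\qquad x^0=0,\qquad x^{t+1}=f(u^t),
\end{equation}
where $G$ is strictly lower triangular and
\begin{equation}\label{eq:gfa2}
 B=(I+\beta G)^{-1},\quad R=BDB^\top,\quad D=\sigma_0^2\one\one^\top+\beta\,\E[aa^\top],\quad G=\E[xz^\top]R^{-1}.
\end{equation}
We write $\PP_*$ for the law of this process. \qed
\end{definition}

These equations are solved one stage at a time. The variable $x^t$ depends only on $b$ and $z^0,\dots,z^{t-1}$. It fixes row $t$ of $G$ by Gaussian regression, and then the entries of $D$, $B$ and $R$ with indices at most $t$. For $t\ge1$, $x^t$ is a nonconstant function of a new Gaussian variable. Hence $\E[aa^\top]$ and $R$ are positive definite, and $u$ has an everywhere positive density given $b$. All these quantities are continuous in $\beta$, so the nondegeneracy constants used below are uniform in $\beta$.

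For PIC we obtain $u=(B\one)b+z+\beta BGx$, whose last term is the Onsager reaction. This is the process of \cite[Proposition 1]{MO}, with stages numbered from $0$. The order of the transposes in $R$ is that of the saddle-point equation for $\hat Q$ in \cite{MO}.

Let $\Delta_L$ be the total variation distance between the law of $(d_1,\dots,d_L)$ under $\PP$ and the law of $L$ independent records under $\PP_*$. Here $\PP_*$ is evaluated at $\beta=K/N$.

\begin{theorem}\label{thm:dec}
(Decoupling) Under Assumption \ref{ass}, for all $1\le L\le K$,
\begin{equation}
 \Delta_L\le CL/N .
\end{equation}
Moreover, fix any $A\ge4$. The first $L$ users can be coupled with $L$ independent effective processes so that, with probability at least $1-C_AL/N$, the records coincide and all soft decisions differ by at most $N^{1-A}$. \qed
\end{theorem}

Let $P_b^t=\PP_*(\sgn u^t\ne b)$ be the bit error rate predicted by the GFA. The cases $L=1,2$ give
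\begin{equation}
 \bigl|\PP(\sgn u^t_k\ne b_k)-P_b^t\bigr|\le\frac CN,\qquad
 \E\Bigl(\frac1K\#\{k:\sgn u^t_k\ne b_k\}-P_b^t\Bigr)^2\le\frac CN .
\end{equation}

\begin{theorem}\label{thm:univ}
(Universality) Under Assumption \ref{ass}, the laws of the whole array $(d_1,\dots,d_K)$ under $\PP$ and $\PP_G$ satisfy $H^2\le C/N$. For all $1\le L\le K$, the laws of $(d_1,\dots,d_L)$ under $\PP$ and $\PP_G$ are within $C\sqrt L/N$ in total variation. \qed
\end{theorem}

\begin{theorem}\label{thm:low}
(Optimality) Under Assumption \ref{ass}, we have $\Delta_L\ge cL/N$ for all large $N$ and all $1\le L\le K$. Hence $\Delta_L\to0$ if and only if $L=o(N)$. \qed
\end{theorem}

From now on we fix $A\ge4$ and put $\eta=N^{-A}$. By adding a stage if necessary, we assume $T\ge2$.

\section{Analysis for Gaussian Spreading Codes}\label{sec:gauss}

We use the Gaussian conditioning principle \cite{Bol,BM} in the following form. Suppose that a standard Gaussian vector is observed through finitely many linear functionals, each chosen from the earlier observations and independent side information. Given all this information, the vector is its known projection onto the span of the functionals, plus a standard Gaussian vector in the orthogonal complement.

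Call the users and the chips \emph{sites}. Each site $i$ has a \emph{history} $h_i$, which initially is $b_k$ or $n_\mu$. A \emph{query scheme} consists of a fixed number of steps. In a step, the sites on one side send the vector $q=(q(h_i))_i$, where $q(\cdot)$ is a fixed measurable function of at most linear growth. Each site on the other side appends to its history its coordinate of the reply $N^{-1/2}Sq$ or $N^{-1/2}S^\top q$. The detector is such a scheme. The users send $a^t=b-x^t$, the chips receive $w^t=N^{-1/2}Sa^t$, and they send $r^t=w^t+\sigma_0n$.

Suppose that the users send $q$; the other case is symmetric. Let the columns of $U$ and $V$ be the earlier queries of the users and of the chips, and let $U'$ and $V'$ hold the replies to them. Put $\alpha=(U^\top U)^{-1}U^\top q$ and $q_\perp=q-U\alpha$. Under $\PP_G$, the conditional law of the reply is
\begin{equation}\label{eq:cond}
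 \cN\bigl(U'\alpha+V(V^\top V)^{-1}V'^\top q_\perp,\ N^{-1}|q_\perp|^2(I-P_V)\bigr)
 =:\cN\bigl((\kappa\cdot F_i)_i,\ \rho^2(I-P)\bigr).
\end{equation}
Here $F_i$ lists the history of site $i$ and the queries it has sent so far. The coefficients $\kappa$ and $\rho^2$ are rational functions of $\beta$ and of the averages of $F_iF_i^\top$ over the two sides.

The \emph{limit scheme} has one user and one chip, which are independent. At each step the receiving site appends $\kappa_*\cdot F+\rho_*Z$. Here $Z$ is a new standard Gaussian variable, and $\kappa_*,\rho_*$ are computed from the matrices $\E[FF^\top]$ of the limit scheme. We call the scheme \emph{regular} if, in the limit, the second moment matrix of the queries on each side is positive definite. Then $\rho_*>0$ at each step. The next lemma allows us to write $\PP_*$ and $\E_*$ also for independent copies of the limit histories.

\begin{lemma}\label{lem:ident}
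The detector is a regular scheme, and the limit history of a user is the vector $(b,v)$ of Definition \ref{def:gfa}. \qed
\end{lemma}

\begin{lemma}\label{lem:gauss}
For a regular scheme, the following hold under $\PP_G$.
\begin{enumerate}
\item[(a)] If $\psi$ is measurable and of polynomial growth, the average of $\psi(h_i)$ over one side is within $O(N^{-1/2})$ of $\E_*\psi$ in $L^j$, for every $j<\infty$. The event $\max_i|h_i|\le C\ell^{2/3}$ is overwhelming.
\item[(b)] Fix $j$, and tag $L$ users and $L$ chips. Let $\Omega=1+L^{-1}\sum|h_i|^2$, where the sum is over the tagged sites. Every measurable function $g$ of their histories with $|g|\le\Omega^j$ satisfies $|\E_Gg-\E_*g|\le C_jL/N$.
\item[(c)] If an event $E$ depends on the histories of at most $2\ell^2$ given sites on one side, then $\PP_G(E)\le C\,\PP_*(E)$ up to a uniformly negligible term. \qed
\end{enumerate}
\end{lemma}

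These lemmas are proved in Appendices \ref{app:ident} and \ref{app:gauss}.

\section{Local Limit Theorem for Binary Spreading Codes}\label{sec:llt}

\subsection{Spread Families}

We need an arithmetic condition, related to the least common denominator of \cite{RV}.

\begin{definition}
Let $(g_i)$ be a family of $\Theta(N)$ vectors in a space of fixed dimension. Let $\HH$ be a discrete subgroup with $g_i\cdot\HH\subset\pi\Z$ for all $i$. The family is \emph{spread modulo $\HH$} if
\begin{equation}\label{eq:spread}
 \sum_{i\in I}\np{g_i\cdot\phi}^2\ge cN\min\{\dist(\phi,\HH)^2,1\}
\end{equation}
for all $|\phi|\le N^{A+4}$ and all sets $I$ that omit at most $cN$ indices. For $\HH=\{0\}$ we just say \emph{spread}. \qed
\end{definition}

Taking $\phi$ small shows that $\sum_{i\in I}g_ig_i^\top$ has all eigenvalues at least $cN$. If the nonzero vectors of $\HH$ have length at least $2$, the following condition, for some $C_0\ge1$, is sufficient:
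\begin{equation}\label{eq:crit}
 \sum_{i:|g_i|\le C_0}\np{g_i\cdot\phi}^2\ge c_0N\quad\text{whenever }\dist(\phi,\HH)\ge1/C_0\text{ and }|\phi|\le N^{A+4}.
\end{equation}
Indeed, omitting $c_0N/5$ terms removes at most $c_0N/2$ from the sum. For smaller distances, reduce $\phi$ modulo $\HH$ and use that each term is a quadratic form on $|\phi|\le1/C_0$.

\subsection{Statement}

We consider two settings. Each has a space $\cE$ of matrices, a discrete subgroup $\cL\subset\cE$, an orthogonal projection $P_1$ and a random matrix $X$. Below, $S$ is a matrix of independent uniform signs and $Z$ is an independent standard Gaussian matrix.

\emph{Soft setting.} We are given deterministic signs $b_k$, and spread families $r_\mu\in\R^T$ and $x_k\in\R^{T-1}$ with $|x_k|\le C$. The space $\cE$ consists of the $N\times(K+1)$ matrices
\begin{equation}\label{eq:Esoft}
 M_{\mu k}=\theta_\mu\cdot x_k+\zeta_\mu b_k+r_\mu\cdot\phi_k\quad(k\le K),\qquad M_{\mu,K+1}=\sigma_0\sqrt N\zeta_\mu,
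\end{equation}
with free parameters $\theta_\mu,\zeta_\mu,\phi_k$. We take $\cL=\{0\}$, let $P_1$ set the last column to zero, and put $X=(S,n)+\eta P_1Z$.

\emph{Hard setting.} Let $\GG=\R\times\GG'\subset\R^p$, where $\GG'$ is a lattice with $2\Z^{p-1}\subset\GG'\subset\Z^{p-1}$. Put $\HH=\{\phi:\phi\cdot\GG\subset\pi\sqrt N\Z\}$. We are given deterministic vectors $r_\mu\in N^{-1/2}\GG$, spread modulo $\HH$, and an integer $K'=\Theta(N)$. The space $\cE$ consists of the $N\times K'$ matrices
\begin{equation}\label{eq:Ehard}
 M_{\mu k}=\theta_\mu+r_\mu\cdot\phi_k .
\end{equation}
The subgroup $\cL$ is given by $\theta_\mu\in\pi\Z$ and $\phi_k\in\HH$. The map $P_1$ projects onto the orthogonal complement of $\cL$ in $\cE$, and $X=S+\eta P_1Z$.

In both settings $\Pi$ is the orthogonal projection onto $\cE$, and $e$ runs over the positions of the entries of $S$. The vector $\Pi X$ lies in the coset
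\[
 \mathcal A=\{m\in\cE:\langle m-\one,M\rangle\in2\pi\Z\text{ for all }M\in\cL\}
\]
and has a continuous density with respect to Haar measure on $\mathcal A$. Let $\Lambda(m)$ be this density divided by the standard Gaussian density of $\cE$.

\begin{lemma}\label{lem:llt}
In either setting, suppose that $\max_\mu|r_\mu|\le C\ell$ and that $m\in\mathcal A$ satisfies
\begin{equation}\label{eq:mhyp}
 \max_e(m_e^2+\Pi_{ee})\le N^{-1/2},\qquad\sum_e(m_e^6+\Pi_{ee}^3)\le C/N .
\end{equation}
Then $\Lambda(m)=\exp(Y+O(1/N))$, where
\begin{equation}\label{eq:Y}
 Y=-\frac1{12}\sum_e\bigl(m_e^4-6m_e^2\Pi_{ee}+3\Pi_{ee}^2\bigr).
\end{equation}
\qed
\end{lemma}

The proof is in Appendix \ref{app:llt}.

\subsection{Meaning of the Correction Term}

Suppose that, under $\PP_G$, the matrix is observed adaptively, with observed subspace $\cE$ and observed projection $m$. Then $S_e$ is conditionally $\cN(m_e,1-\Pi_{ee})$, so that
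\[
 Y=-\frac1{12}\E_G\Bigl[\sum_e(S_e^4-6S_e^2+3)\Bigm|\text{observations}\Bigr].
\]
Hence $\E_GY=0$ and $\E_GY^2\le NK$. For every overwhelming event $\cG$, the Cauchy--Schwarz inequality now gives
\begin{equation}\label{eq:jensen}
 \E_G[e^{Y/2}1_\cG]\ge\E_G[(1+Y/2)1_\cG]\ge1-O(1/N).
\end{equation}
Since $H^2=2-2\int\sqrt{\rmd P\,\rmd P'}$, it will suffice to bound the likelihood from below on an event that is typical for \emph{Gaussian} codes.

\section{Analysis for Soft Decisions}\label{sec:soft}

In this section $f$ is nonconstant on at least one cell. Jumps between cells are allowed. Let $\PP_\eta$ be the law of the system in which the binary matrix $S$ is replaced by $S+\eta Z$.

\begin{proposition}\label{prop:soft}
Let Assumption \ref{ass} hold, with $f$ nonconstant on some cell. The laws of the transcript $(b,(r^t,v^t)_{t<T})$ under $\PP_\eta$ and $\PP_G$ satisfy $H^2\le C/N$. With probability at least $1-C/N$, the systems with matrices $S$ and $S+\eta Z$ have the same records, and all their soft decisions differ by at most $N^{1-A}$. \qed
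\end{proposition}

\begin{IEEEproof}
Write $r_\mu=(r^t_\mu)_{t<T}$, $v_k=(v^t_k)_{t<T}$ and $x_k=(x^t_k)_{1\le t<T}$. We first show that $(r_\mu)$ and $(x_k)$ are spread on an event that is overwhelming under $\PP_G$.

The limit law of $r_\mu$ has a density. The derivative of $f$ is nonzero on a set of positive measure, and $f$ maps Lebesgue measure on this set to an absolutely continuous measure. As $u$ has a positive density, the limit law of $x_k$ has a nonzero absolutely continuous part. Let $g$ be either vector. By the Riemann--Lebesgue lemma and continuity, for large $C_0$,
\[
 \E_*\bigl[\np{g\cdot\phi}^21\{|g|\le C_0\}\bigr]\ge c\qquad\text{for all }|\phi|\ge1/C_0 .
\]
Divide the sites into blocks of size between $\ell^2$ and $2\ell^2$. For a given block and a given $\phi$, Hoeffding's inequality and Lemma \ref{lem:gauss}(c) show that the block average is at least $c/2$ on an overwhelming event. A union bound over the blocks and over a net of polynomial size gives (\ref{eq:crit}).

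The transcript observes the matrix $(S,n)$ through its products with the vectors $\tilde a^t=(a^t,\sigma_0\sqrt N)$, and through the products $S^\top r^t$. The observed subspace is therefore (\ref{eq:Esoft}). The likelihood ratio of the transcript is the conditional expectation, under $\PP_G$, of the likelihood ratio of $(S,n)$. By the conditioning principle it equals $\Lambda(m)$, where $m=\Pi(S,n)$.

Let $r$ and $\tilde a$ be the matrices with columns $r^t$ and $\tilde a^t$. The choice $\zeta_\mu=r_\mu\cdot\phi$, $\phi_k=-b_k\phi$, $\theta_\mu=0$ gives a matrix supported on the last column. It follows that $\cE$ contains all matrices with columns in the range of $r$, and that
\[
 \Pi M=P_rM+MP_{\tilde a}-P_rMP_{\tilde a}.
\]
Since $(S,n)\tilde a=\sqrt Nr$, we have $m=P_r(S,n)$, that is, $m_{\mu k}=\sqrt N\,r_\mu^\top(r^\top r)^{-1}v_k$. By Lemma \ref{lem:gauss}(a), on an overwhelming event,
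\[
 |m_{\mu k}|\le C|r_\mu||v_k|/\sqrt N,\qquad\Pi_{\mu k,\mu k}\le C(1+|r_\mu|^2)/N ,
\]
and the vectors $r_\mu,v_k$ have norms at most $\ell$ and bounded empirical sixth moments. Thus Lemma \ref{lem:llt} applies on an overwhelming event. By (\ref{eq:jensen}), $\E_G\sqrt\Lambda\ge1-C/N$, which is the first claim.

Let $E$ be the event that some field lies within $N^{-3}$ of an endpoint of a cell. By (\ref{eq:cond}), each field is conditionally Gaussian under $\PP_G$, with variance at least $c$ on an overwhelming event. Hence $\PP_G(E)=O(N^{-2})$, and $\PP_\eta(E)\le C/N$ by (\ref{eq:hell}). On an overwhelming event, $|n|$ and the operator norms of $S$ and $Z$ are at most $C\sqrt N$. On this event and outside $E$, induction on $t$ shows that the vectors in (\ref{eq:alg}) for the two systems differ by at most $C\eta\sqrt N$ in Euclidean norm. Indeed, this is less than $N^{-3}$, so corresponding fields lie in the same cell, where $f$ is Lipschitz.
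\end{IEEEproof}

\section{Analysis for Hard Decisions}\label{sec:hard}

In this section $f$ is constant on each cell. The differences $v^t-v^0$ are then discrete under $\PP$, so the transcripts under $\PP$ and $\PP_G$ are mutually singular. We compare the probabilities of the records instead.

\begin{proposition}\label{prop:hard}
Let Assumption \ref{ass} hold, with $f$ constant on each cell. The laws of $(d_1,\dots,d_K)$ under $\PP$ and $\PP_G$ satisfy $H^2\le C/N$. \qed
\end{proposition}

\subsection{Path Probability}

Fix an array $\bd=(d_k)\in\cD^K$. The users with $d_k=d$ form the \emph{class} $d$, of size $K_d$. With $p=1+|\cD|$, define vectors in $\R^p$ and a $p\times p$ matrix by
\[
 \varrho_\mu=\Bigl(n_\mu,\Bigl(N^{-1/2}\sum_{k:d_k=d}S_{\mu k}\Bigr)_{d\in\cD}\Bigr),\qquad
 \xi_k=N^{-1/2}\sum_\mu S_{\mu k}\varrho_\mu,\qquad\Sigma=\frac1N\sum_\mu\varrho_\mu\varrho_\mu^\top .
\]
If $\Sigma_d$ is the column of $\Sigma$ indexed by $d$, then
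\begin{equation}\label{eq:constr}
 \sum_{k:d_k=d}\xi_k=N\Sigma_d .
\end{equation}

A record $d$ determines the soft decisions, and hence the vector $a(d)=b\one-x\in\R^T$. Freeze the soft decisions at the values prescribed by $\bd$. Then $v_k$ is the image of $\xi_k$ under the fixed matrix with columns $\sigma_0\one$ and $a(d)$, $d\in\cD$. By induction on $t$, the detector produces $\bd$ if and only if the bits agree with $\bd$ and
\[
 \xi_k\in O_{d_k}\quad\text{for all }k .
\]
Here $O_d$ is the fixed convex polyhedron on which each field lies in the cell prescribed by $d$. The coefficient of the first coordinate of $\xi_k$ in $u^t_k$ is $\sigma_0\sum_sJ_{ts}\ne0$. Thus \emph{every facet of $O_d$ is transversal to the first axis}.

To find the typical values of these quantities under $\PP_G$, we extend the query scheme after the last stage. The users send functions of their records that complete $a^0,\dots,a^{T-1}$ to a basis of $\R^\cD$. The history of a chip is then an invertible linear image of $\varrho_\mu$, formed with the actual records. Next the chips send linear forms that complete $r^0,\dots,r^{T-1}$ to a basis of the linear forms in $\varrho_\mu$. The extended scheme is regular, because every record has positive limit probability and every reply has a new Gaussian component. For the same reason, the limit laws of $\varrho_\mu$ and $\xi_k$ have densities.

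Let $\sm=\sm(\varrho)$ be the vector of empirical moments of $(\varrho_\mu)$ of orders $1$ to $6$, and let $\sm_*$ be its limit. Fix a small $\epsilon>0$. We use three terms.
\begin{itemize}
\item The array $\bd$ is \emph{typical} if $|K_d/K-\PP_*(d)|\le\epsilon$ for all $d$.
\item The family $\varrho$ is \emph{good} if $|\sm-\sm_*|\le\epsilon$ and $\max|\varrho_\mu|\le\ell$.
\item The family $\varrho$ is \emph{admissible} if $\varrho_{\mu d}\in N^{-1/2}(K_d+2\Z)$ for all $\mu,d$, $|\sm-\sm_*|\le2\epsilon$, $\max|\varrho_\mu|\le2\ell$, and $\varrho$ is spread modulo $\HH$.
\end{itemize}
Here $\GG$ and $\HH$ are as in the hard setting, with $\GG'=\Z\,(K_d)_d+2\Z^{\cD}$. By Lemma \ref{lem:gauss}(a), the event $\cG$ that the actual array is typical and $\varrho$ is good is overwhelming under $\PP_G$.

The subspace observed by the extended scheme is the direct sum, over the classes, of the spaces (\ref{eq:Ehard}) with $r_\mu=\varrho_\mu$ and $K'=K_d$. The vector of row sums of each class lies in the column space of $\varrho$. Hence, for $k$ in class $d$,
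\begin{equation}\label{eq:mhard}
 m_{\mu k}=\frac{\varrho_\mu^\top\Sigma^{-1}\xi_k}{\sqrt N},\qquad
 \Pi_{\mu k,\mu k}=\Bigl(1-\frac1{K_d}\Bigr)\frac{\varrho_\mu^\top\Sigma^{-1}\varrho_\mu}N+\frac1{K_d}.
\end{equation}
Substitution in (\ref{eq:Y}) gives $Y=N^{-1}\sum_k\wp_{d_k}(\xi_k)$. Each $\wp_d$ is a quartic polynomial whose coefficients are smooth functions of $\sm$, $N/K_d$ and $1/K_d$. Its leading form is negative definite for $\sm$ near $\sm_*$.

For a fixed array $\bd$, let $\gamma(\varrho)$ be the Gaussian density with independent coordinates, of variances $1$ and $K_d/N$. It is the density of $\varrho$ under $\PP_G$. Given $\varrho$, the $\xi_k$ are independent $\cN(0,\Sigma)$ vectors conditioned on (\ref{eq:constr}). Therefore, for typical $\bd$,
\begin{equation}\label{eq:gausspath}
 \E_G[e^Y1_\cG1\{\text{records}=\bd\}]=2^{-K}\int_{\rm good}\gamma(\varrho)\prod_dI_d(\varrho)\,\rmd\varrho,
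\end{equation}
where, with $\varphi_\Sigma$ the density of $\cN(0,\Sigma)$,
\begin{equation}\label{eq:Id}
 I_d=\frac1{\varphi_{K_d\Sigma}(N\Sigma_d)}\int\prod_{k=1}^{K_d}\Bigl(1_{O_d}(\xi_k)\varphi_\Sigma(\xi_k)e^{\wp_d(\xi_k)/N}\Bigr)\rmd\xi_1\cdots\rmd\xi_{K_d-1}.
\end{equation}
The last vector $\xi_{K_d}$ is determined by (\ref{eq:constr}).

\subsection{Lattice Sums}

For admissible $\varrho$, define $I_d'$ by making three changes in (\ref{eq:Id}).
\begin{enumerate}
\item Replace each $\rmd\xi_k$ by Haar measure on the coset $N^{-1/2}\sum_\mu\varrho_\mu+(2/N)\GG$. By (\ref{eq:constr}), $\xi_{K_d}$ then lies in the same coset.
\item Replace $O_d$ by the set $O_d^-$ of points at distance at least $N^{-2}$ from its complement.
\item Restrict the integral to $\max|\xi_k|\le\ell$ and $\sum|\xi_k|^6\le C_1N$, for a large constant $C_1$.
\end{enumerate}

\begin{lemma}\label{lem:col}
Let $\epsilon$ be small and $\bd$ typical. There is a function $\Psi$ on the ball $|\sm-\sm_*|\le2\epsilon$, whose derivatives of orders $0$ to $6$ are bounded uniformly in $N$ and $\bd$, such that $\prod_dI_d=\exp(N\Psi(\sm)+O(1/N))$. For admissible $\varrho$, the same formula holds for $\prod_dI_d'$. \qed
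\end{lemma}

\begin{lemma}\label{lem:row}
Let $\bd$ be typical, and let $\lambda$ be Haar measure on the set of $\varrho$ with $\varrho_{\mu d}\in N^{-1/2}(K_d+2\Z)$. Then
\[
 \int_{\rm admissible}\gamma e^{N\Psi}\rmd\lambda\ge(1-C/N)\int_{\rm good}\gamma e^{N\Psi}\rmd\varrho-e^{-N}|\cD|^{-K}.
\]
\qed
\end{lemma}

These lemmas are proved in Appendices \ref{app:col} and \ref{app:row}.

\subsection{Proof of Proposition \ref{prop:hard}}

Fix a typical $\bd$ and an admissible value of $\varrho$. Under $\PP$, the blocks of $S$ belonging to different classes are independent. We bound from below the probability that block $d$ has the row sums prescribed by $\varrho$ and has all its $\xi_k$ in $O_d$.

Add $\eta P_1Z$ to the block. This leaves the row sums unchanged. Outside an event of probability $e^{-cN^2}$, which is independent of $S$, it moves each $\xi_k$ by at most $C\eta N<N^{-2}$. So it suffices that the perturbed $\xi_k$ lie in $O_d^-$.

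The row sums and $\xi_1,\dots,\xi_{K_d-1}$ are linear coordinates on $\cE$. In these coordinates $\mathcal A$ is the product of $(K_d+2\Z)^N$ and the cosets used in $I_d'$. The Gaussian density is the density of the row sums times the conditional density in (\ref{eq:Id}). On the domain of $I'_d$, formula (\ref{eq:mhard}) implies (\ref{eq:mhyp}). We apply Lemma \ref{lem:llt} to each block, multiply, and integrate over $\varrho$. This gives
\[
 \PP(\bd)\ge(1-C/N)\,2^{-K}\int_{\rm admissible}\gamma\prod_dI_d'\,\rmd\lambda-e^{-cN^2}.
\]
By Lemmas \ref{lem:col} and \ref{lem:row} and (\ref{eq:gausspath}),
\[
 \PP(\bd)\ge(1-C/N)\,\E_G[e^Y1_\cG1\{\text{records}=\bd\}]-2e^{-N}|\cD|^{-K}.
\]
This also holds, trivially, when $\bd$ is not typical. The Cauchy--Schwarz inequality and (\ref{eq:jensen}) now yield
\[
 \sum_\bd\sqrt{\PP(\bd)\PP_G(\bd)}\ge(1-C/N)\,\E_G[e^{Y/2}1_\cG]-2e^{-N/2}\ge1-C/N .
\]
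This proves Proposition \ref{prop:hard}.

\section{Decoupling Principle}\label{sec:dec}

\subsection{Proof of Theorems \ref{thm:dec} and \ref{thm:univ}}

The bound $H^2\le C/N$ in Theorem \ref{thm:univ} is Proposition \ref{prop:hard} when $f$ is constant on each cell. Otherwise it follows from Proposition \ref{prop:soft} and the triangle inequality, since $H^2$ is at most twice the total variation distance.

Let $g$ be a function of the histories of $L$ users, with $|g|\le1$. Let $\bar g$ be its average over $\lfloor K/L\rfloor$ disjoint groups of $L$ users. The users are exchangeable, so $g$ and $\bar g$ have the same mean under each of our laws. Lemma \ref{lem:gauss}(b), used for $L$ and $2L$, gives $\Var_G\bar g\le CL/N$. (For $2L>\min(K,N)$ this bound is trivial.) If $g$ depends only on the records, (\ref{eq:hell}) gives
\[
 |\E g-\E_Gg|\le CN^{-1/2}(L/N)^{1/2}+C/N\le C\sqrt L/N .
\]
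This completes the proof of Theorem \ref{thm:univ}. Together with Lemmas \ref{lem:ident} and \ref{lem:gauss}(b), it gives $\Delta_L\le CL/N$.

It remains to couple the soft decisions. If $f$ is constant on each cell, they are functions of the records. Otherwise, apply the same argument to $\PP_\eta$ and an arbitrary $g$. It shows that $(b_k,v_k)_{k\le L}$ under $\PP_\eta$ is within $CL/N$ in total variation of $L$ independent effective processes. The second claim of Proposition \ref{prop:soft} completes the proof of Theorem \ref{thm:dec}.

\subsection{Proof of Theorem \ref{thm:low}}

The indicators $\chi_k=1\{b_kv_k^0<0\}$ are almost surely functions of the records. Put $\nu^2=\sigma_0^2+\beta$, and let $\mathcal Q$ be the standard Gaussian tail function. Under $\PP_*$, the mean of $\chi_k$ is $p_0=\mathcal Q(1/\nu)$.

Under $\PP$, the variable $b_1v_1^0-1$ is $N^{-1}$ times a sum of $N(K-1)$ independent signs, plus an independent $\cN(0,\sigma_0^2)$ variable. Integrate out the latter, and replace the signs one at a time by Gaussian variables. Three moments match, so each replacement costs $O(N^{-4})$. Thus
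\[
 \E\chi_1=\mathcal Q\bigl((\nu^2-1/N)^{-1/2}\bigr)+O(N^{-2}),
\]
and $\Delta_1\ge c/N$.

For larger $L$ we first work under $\PP_G$. Put $\tau=|y|/(\nu\sqrt N)$, so that $N\tau^2$ is chi-squared with $N$ degrees of freedom. Conditioning on $y$ gives $b_kv_k^0=\tau^2+\nu\tau z_k$, where $z\sim\cN(0,I-\one\one^\top/(N\nu^2))$ is independent of $\tau$. Hence $\chi_k=1\{z'_k<-1/\nu\}$ with $z_k'=z_k+(\tau-1)/\nu$. The vector $(z_k')_{k\le L}$ is standard Gaussian orthogonally to $\one$. Given $\tau$, its component along $\one/\sqrt L$ is independent of the rest and has law $\cN(\alpha,1-L/(N\nu^2))$, where $\alpha=\sqrt L(\tau-1)/\nu$. We have
\[
 \E\alpha=O(\sqrt L/N),\qquad\E\alpha^2=\frac L{2N\nu^2}+O(L/N^2),\qquad\E|\alpha|^3=O((L/N)^{3/2}).
\]

Take $g=\operatorname{Re}\prod_{k\le L}(1+\rmi(\chi_k-p_0)/\sqrt L)$, so that $|g|\le2$. Let $\Phi(\alpha,s)$ be the mean of $g$ when the component along $\one/\sqrt L$ is $\cN(\alpha,s)$. For $1/2\le s\le1$, the derivatives of $\Phi$ of each order are bounded uniformly in $L$, and $\partial_s\Phi=\frac12\partial_\alpha^2\Phi$. Moreover,
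\[
 \Phi(\alpha,1)=\operatorname{Re}\Bigl(1+\rmi\,\frac{\mathcal Q(1/\nu+\alpha/\sqrt L)-p_0}{\sqrt L}\Bigr)^L,\qquad
 \partial_\alpha^2\Phi(0,1)=-(1-1/L)\mathcal Q'(1/\nu)^2 .
\]
For $L\le N\nu^2/2$, Taylor's formula and Theorem \ref{thm:univ} give
\[
 \E g-\E_*g=\frac{(L-1)\mathcal Q'(1/\nu)^2}{4N\nu^2}+O\bigl(\sqrt L/N+(L/N)^{3/2}\bigr).
\]
Hence $\Delta_L\ge cL/N$ for $L_0\le L\le c_0N$, with suitable constants $L_0$ and $c_0$. Since $\Delta_L$ is nondecreasing in $L$ and $\Delta_1\ge c/N$, the bound extends to all $L\le K$.

\section{Conclusion}\label{sec:concl}

For a fixed number of stages and under Assumption \ref{ass}, we showed that the GFA describes the records of $L$ users of a binary-spread system with error of exact order $L/N$. Hard decisions have the same order of error as soft ones. When $L$ is proportional to $N$ the users no longer decouple, but their joint law is still asymptotically the one produced by Gaussian codes. We have not tracked the dependence of the constants on the number of stages, and we have not treated coefficients estimated from the data.

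\appendices

\section{Proof of Lemma \ref{lem:ident}}\label{app:ident}

In the notation of Definition \ref{def:gfa}, put $D'=\beta\E[aa^\top]$. Let $\tilde z\sim\cN(0,D')$ and $n\sim\cN(0,1)$ be independent, and define
\[
 r=B(\tilde z+\sigma_0n\one),\qquad w=r-\sigma_0n\one=\tilde z-\beta Gr .
\]
Then $\E[rr^\top]=R$. We show by induction on the steps that $(b,v)$ and $(n,w)$ are the limit histories. Regularity follows because $D'$ and $R$ are positive definite.

Suppose that the users send $a^t$. Let $\iota\cdot a$ be the residual of the linear regression of $a^t$ on $a^0,\dots,a^{t-1}$. The limit of (\ref{eq:cond}) requires that
\begin{equation}\label{eq:innov}
 \iota\cdot w-\beta\sum_{s,s'<t}\E[(\iota\cdot a)v^s]\,(R_{<t}^{-1})_{ss'}\,r^{s'}
\end{equation}
be centered Gaussian with variance $\beta\E(\iota\cdot a)^2$, and independent of $n,w^0,\dots,w^{t-1}$. Here $R_{<t}$ is the leading block of $R$. For $s<t$, the residual is orthogonal to $(Ba)^s$, so
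\[
 \E[(\iota\cdot a)v^s]=\E[(\iota\cdot a)z^s]=-(\iota^\top GR)_s .
\]
The row vector $\iota^\top G$ is supported on indices below $t$. Hence (\ref{eq:innov}) equals $\iota\cdot w+\beta\iota^\top Gr=\iota\cdot\tilde z$, which has the required properties.

Suppose that the chips send $r^t$. Now let $\iota\cdot r$ be the residual of the regression of $r^t$ on $r^0,\dots,r^{t-1}$. For $s\le t$ it is orthogonal to $(Gr)^s$, so $\E[(\iota\cdot r)w^s]=(\iota^\top BD')_s$. The analogue of (\ref{eq:innov}) is
\[
 \iota\cdot v-\sum_{s,s'\le t}\E[(\iota\cdot r)w^s]\,\bigl((D'_{\le t})^{-1}\bigr)_{ss'}\,a^{s'}=\iota\cdot v-\iota^\top Ba=\iota\cdot z .
\]
This is centered Gaussian with variance $\E(\iota\cdot r)^2$ and is independent of $b,v^0,\dots,v^{t-1}$, as required.

\section{Proof of Lemma \ref{lem:gauss}}\label{app:gauss}

We prove the three claims together, by induction on the steps. Initially the histories are independent and have their limit laws, so the claims hold.

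Consider the next step. Let $\delta$ be the vector of differences between the averages of $F_iF_i^\top$ and their limits. By (a) and (b) for the previous step,
\begin{equation}\label{eq:delta}
 \E_G|\delta|^j\le C_jN^{-j/2},\qquad|\E_G\delta|\le C/N .
\end{equation}
The event that $|\delta|\le N^{-1/4}$ and $\max|h_i|\le C\ell^{2/3}$ is overwhelming. All histories are bounded by a polynomial in $N$, $|S|$ and $|n|$. So the complement of this event contributes negligibly to the expectations below, and we work on the event. There, in (\ref{eq:cond}), $(\kappa-\kappa_*,\rho^2-\rho_*^2)$ is a linear function of $\delta$ plus $O(|\delta|^2)$, and $P_{ii}\le C|F_i|^2/N$.

\emph{Claim (a).} The bound on the maximum follows from Gaussian tails. Split the receiving sites into a bounded number of groups $I$ with $\tr P_{II}\le1/2$. On such a group, the conditional density of the reply is at most $\det(I-P_{II})^{-1/2}\le\sqrt2$ times the density of independent $\cN(\kappa\cdot F_i,\rho^2)$ variables. By Rosenthal's inequality, the average of $\psi$ is within $O(N^{-1/2})$ in $L^j$ of the average of $\E_Z\psi(h_i,\kappa\cdot F_i+\rho Z)$. Differentiating the Gaussian density shows that replacing $(\kappa,\rho)$ by $(\kappa_*,\rho_*)$ changes each term by at most $|\delta|$ times a polynomial in $|h_i|$. The induction hypothesis applies to the resulting average.

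\emph{Claim (c).} On at most $2\ell^2$ sites, the mean and covariance in (\ref{eq:cond}) differ by $\tO(N^{-1/4})$ from those of the limit scheme. Where all new coordinates are at most $\ell$ in modulus, the conditional density is therefore at most twice the limit one. The remaining region has negligible probability. Now apply the induction hypothesis, which extends from events to functions with values in $[0,1]$.

\emph{Claim (b).} All moments of $\Omega$ are bounded, by (a) and exchangeability. We may therefore assume $2L\le\min(K,N)$. Let $I$ be the set of tagged receiving sites, and let $\Omega$ now refer to the old histories. Write the replies on $I$ as $\kappa_*\cdot F_i+\rho_*Z_i$. Conditionally, $Z\sim\cN(\alpha,I+\Theta)$, where
\[
 \alpha_i=(\kappa-\kappa_*)\cdot F_i/\rho_*,\qquad\Theta=(\rho^2/\rho_*^2-1)I-(\rho^2/\rho_*^2)P_{II}.
\]
Note that $|\alpha|\le C\sqrt{L\Omega}\,|\delta|$ and $|P_{II}|\le\tr P_{II}\le C\min\{1,L\Omega/N\}$.

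Let $\E_{\alpha,\Theta}$ denote expectation over $Z$. Put $\varepsilon^2=|\alpha|^2+|\Theta|^2$ and $\mathcal R_1=\alpha\cdot Z+\frac12(Z^\top\Theta Z-\tr\Theta)$. We claim that, uniformly in $L$,
\begin{equation}\label{eq:taylor}
 \bigl|\E_{\alpha,\Theta}\,g-\E_{0,0}[g(1+\mathcal R_1)]\bigr|\le C\Omega^j\varepsilon^2 .
\end{equation}
If $\varepsilon\ge1/2$, this holds because each term is $O(\Omega^j\varepsilon)$. If $\varepsilon<1/2$, let $\mathcal R$ be the likelihood ratio. Gaussian integration gives
\[
 \E_{0,0}\mathcal R^2=\det(I-\Theta^2)^{-1/2}\exp\bigl(\alpha^\top(I-\Theta)^{-1}\alpha\bigr),
\]
and hence
\[
 \E_{0,0}(\mathcal R-1-\mathcal R_1)^2=\E_{0,0}\mathcal R^2-1-|\alpha|^2-\tfrac12|\Theta|^2-\alpha^\top\Theta\alpha=O(\varepsilon^4).
\]
The Cauchy--Schwarz inequality proves (\ref{eq:taylor}).

The map $(\alpha,\Theta)\mapsto\E_{0,0}[g\mathcal R_1]$ is linear and has norm at most $C\Omega^j$. Consequently,
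\[
 \E_G[g\mid\text{past}]=g_0+\sqrt L\,\delta\cdot g_1+O\bigl(\Omega^{j+1}(L|\delta|^2+L/N)\bigr).
\]
Here $g_0=\E_{0,0}g$ and $g_1$ depend only on the old tagged histories, and are $O(\Omega^{j+1})$. By induction, $\E_Gg_0=\E_*g+O(L/N)$. By (\ref{eq:delta}), the remainder has mean $O(L/N)$.

For the middle term, let $\bar g_1$ be the average of $g_1$ over $\lfloor\min(K,N)/L\rfloor$ disjoint choices of the tagged sites. As $\delta$ is invariant under permutations, $\E_G[\delta\cdot g_1]=\E_G[\delta\cdot\bar g_1]$. The induction hypothesis for $L$ and $2L$ shows that each coordinate of $\bar g_1$ has variance at most $CL/N$. With (\ref{eq:delta}),
\[
 \sqrt L\,\bigl|\E_G[\delta\cdot\bar g_1]\bigr|\le C\sqrt L\bigl(N^{-1}+N^{-1/2}(L/N)^{1/2}\bigr)\le CL/N .
\]

\section{Proof of Lemma \ref{lem:llt}}\label{app:llt}

Put $\Xi(w)=e^{-w^2/2}\cosh w$. Tilt the law of $\Pi X$ by $e^{\langle m,\cdot\rangle}$, and apply Fourier inversion on the group underlying $\mathcal A$, whose dual is $\cE/\cL$. With $w=m+\rmi M$ and bilinear brackets, the density at $m$ is $(2\pi)^{-\dim\cE}\int_{\cE/\cL}\E e^{\langle w,X-m\rangle}\rmd M$. Hence
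\begin{equation}\label{eq:fourier}
 \Lambda(m)=(2\pi)^{-\dim\cE/2}\int_{\cE/\cL}e^{-|M|^2/2}\,e^{\eta^2\langle w,P_1w\rangle/2}\prod_e\Xi(w_e)\,\rmd M .
\end{equation}

Near zero, $\ln\Xi(w)=-w^4/12+O(|w|^6)$. For real $s,t$ we have $-\operatorname{Re}(s+\rmi t)^4\le17s^4-t^4/2$. Also $e^{t^2/2}\cos t<1$ for $0<|t|\le\pi/2$. It follows that
\begin{equation}\label{eq:Xi}
 |\Xi(s+\rmi t)|\le e^{Cs^4}\qquad\text{for small }|s|\text{ and }|t|\le\pi/2 .
\end{equation}
By (\ref{eq:mhyp}) and H\"older's inequality, $\sum_e(m_e^4+\Pi_{ee}^2)\le C$. In particular $|Y|\le C$.

\subsection{The Central Region}

Let $\mathcal M=\{M\in\cE:\max_e|M_e|\le c\}$, with $c$ small. This set embeds in $\cE/\cL$. Regard $M$ as a standard Gaussian vector in $\cE$, so that $M_e\sim\cN(0,\Pi_{ee})$. Then $\mathcal M$ is overwhelming, and on it the factor containing $\eta$ is $1+O(N^{-6})$.

Put $Y_1=-\frac1{12}\sum_ew_e^4$. We have $\E Y_1=Y$, $\operatorname{Re}Y_1\le C$ and $\E\sum_e|w_e|^6\le C/N$. By (\ref{eq:Xi}), on $\mathcal M$,
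\[
 \Bigl|\prod_e\Xi(w_e)-e^{Y_1}\Bigr|\le C\sum_e|w_e|^6 .
\]
Taylor's formula and the Gaussian Poincar\'e inequality give
\[
 |\E e^{Y_1}-e^Y|\le C\,\E|Y_1-Y|^2\le C\,\E\sum_e|w_e|^6\le C/N .
\]
Thus $\mathcal M$ contributes $e^Y+O(1/N)$ to (\ref{eq:fourier}).

It remains to show that the rest is negligible. By (\ref{eq:Xi}) and the periodicity of $|\cosh|$, the integrand has modulus at most $Ce^{-Q(M)/2}$, where
\[
 Q(M)=\sum_e\np{M_e}^2+\eta^2|P_1M|^2+\sum_\mu M_{\mu,K+1}^2 .
\]
The last sum is absent in the hard setting. The group $\cL$ is generated by $O(N)$ matrices of norm $\tO(N)$. Hence it has a fundamental domain on which $|M|\le\eta^{-1}\sqrt{Q(M)}+N^3$. As $\dim\cE=O(N)$, the integral of $e^{-Q/4}$ over this domain is at most $N^{CN}$. The region $Q>N\ell^2$ is therefore negligible.

\subsection{Structure of the Region $Q\le N\ell^2$}

In the hard setting we put $x_k=1$ and $\zeta_\mu=0$, so that the first formula in (\ref{eq:Esoft}) covers both settings. We show that each point of $\cE/\cL$ with $Q\le N\ell^2$ has a representative whose parameters have norm at most $N^{A+2}$ and satisfy
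\begin{equation}\label{eq:struct}
 \sum_\mu\bigl(\min\{|\theta_\mu|^2,1\}+\zeta_\mu^2\bigr)+\sum_k\min\{|\phi_k|^2,1\}=\tO(1).
\end{equation}
In the hard setting we also require $|\theta_\mu|\le\pi/2$ and $|\phi_k|=\dist(\phi_k,\HH)$. We start from the representative in the fundamental domain, which has $|M|\le N^{A+1}$.

\emph{Hard setting.} Some column $k_0$ has $\sum_\mu\np{M_{\mu k_0}}^2=\tO(1)$. Choose parameters with $\phi_{k_0}=0$. Then $\theta_\mu=M_{\mu k_0}$ and $|\phi_k|\le C|M|/\sqrt N$. Reduce the parameters modulo $\pi\Z$ and $\HH$. Now $\sum_\mu\theta_\mu^2=\tO(1)$, so $\sum_{\mu,k}\np{r_\mu\cdot\phi_k}^2=\tO(N)$. Condition (\ref{eq:spread}) gives (\ref{eq:struct}).

\emph{Soft setting.} The last term of $Q$ gives $\sum\zeta_\mu^2\le C\ell^2$. Hence the matrix $M'_{\mu k}=\theta_\mu\cdot x_k+r_\mu\cdot\phi_k$ satisfies $\sum_{\mu,k}\np{M'_{\mu k}}^2\le CN\ell^2$. Choosing $\theta_\mu$ by least squares in row $\mu$ of $M'$, we may assume that all $|\theta_\mu|$ and $|\phi_k|$ are at most $N^{A+1}$. Let $\mathcal J$ be the set of columns with $\sum_\mu\np{M'_{\mu k}}^2\le\ell^3$. It omits $o(N)$ columns.

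For $z\in\R^{\mathcal J}$, write $x(z)=\sum z_kx_k$ and $\phi(z)=\sum z_k\phi_k$. Put $\vartheta=N^{-A-3}$ and
\[
 \mathcal B=\{z\in\R^{\mathcal J}:\|z\|_1\le4\ell^2,\ |x(z)|\le2\vartheta\}.
\]
We show in three steps that $\phi_k$ is almost a linear function of $x_k$.

(i) \emph{Every integer vector $z\in2\mathcal B$ has $|\phi(z)|=\tO(N^{-1/2})$.} Indeed, $r_\mu\cdot\phi(z)=\sum_kz_kM'_{\mu k}-\theta_\mu\cdot x(z)$, and the last term is at most $4N^{-2}$. Minkowski's inequality gives $\sum_\mu\np{r_\mu\cdot\phi(z)}^2=\tO(1)$. Now use (\ref{eq:spread}).

(ii) \emph{Fix $C_2\ge1$. For every $x'$ with $|x'|\le C_2$, there is an integer vector $z$ with $\|z\|_1\le\ell^2$ and $|x(z)-x'|\le\vartheta$.} Add up $j=\lfloor\ell^2/2\rfloor$ independent vectors $(\varepsilon+\varepsilon')x_k$, where $k$ is uniform in $\mathcal J$ and $\varepsilon,\varepsilon'$ are independent signs. Add also an independent $\cN(0,\vartheta^2I/N)$ vector. The density of the sum at $x'$ is a constant times
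\[
 \int\Bigl(\frac1{|\mathcal J|}\sum_{k\in\mathcal J}\cos^2(\theta\cdot x_k)\Bigr)^je^{-\vartheta^2|\theta|^2/(2N)}\cos(\theta\cdot x')\,\rmd\theta .
\]
On $|\theta|\le1/C_2$ the integrand is nonnegative, and this ball contributes at least $c\,\ell^{-T}$. By (\ref{eq:spread}), the range $1/C_2\le|\theta|\le N^{A+4}$ contributes at most $N^Ce^{-cj}$ in modulus. The remaining range contributes at most $e^{-cN}$. So the density is at least $c\,\ell^{-T}$. If the required $z$ did not exist, it would be at most $N^Ce^{-N/2}$.

(iii) \emph{The bound in (i) holds for all real $z\in\mathcal B$.} Let $\phi^i$ be one coordinate of $\phi$, and let $\phi_{\max}$ be the maximum of $\phi^i(z)$ over $\mathcal B$. Once $x(z)$ is fixed, this is a linear program with $T$ constraints in the positive and negative parts of $z$. Hence some maximizer $z^*$ has at most $T$ nonzero coordinates. Round it to an integer vector, and use (ii) to correct the bounded error that rounding causes in $x(\cdot)$. We obtain an integer vector $z$ with $z^*-z\in\frac12\mathcal B$, and thus $z\in2\mathcal B$. By (i), $\phi_{\max}\le\tO(N^{-1/2})+\phi_{\max}/2$, which proves the claim.

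In particular, $|\phi(z)|\le\tO(N^{-1/2})\|z\|_1$ whenever $x(z)=0$. By the duality between the $1$-norm and the maximum norm, there is a matrix $H_0$ with $|\phi_k-H_0x_k|=\tO(N^{-1/2})$ for all $k\in\mathcal J$. As $(x_k)$ is spread, $|H_0|\le CN^{A+1}$.

Replace $\phi_k$ by $\phi_k-H_0x_k$ and $\theta_\mu$ by $\theta_\mu+H_0^\top r_\mu$. This leaves $M$ unchanged. Now $\sum_\mu\sum_{k\in\mathcal J}\np{\theta_\mu\cdot x_k}^2=\tO(N)$, and (\ref{eq:spread}) gives $\sum_\mu\min\{|\theta_\mu|^2,1\}=\tO(1)$. It follows that $\sum_{\mu,k}\np{r_\mu\cdot\phi_k}^2=\tO(N)$, the sum being over all columns $k\le K$. One more use of (\ref{eq:spread}) gives (\ref{eq:struct}).

\subsection{Removal of Large Rows and Columns}

For this representative, call row $\mu$ \emph{large} if $|\theta_\mu|+|\zeta_\mu|>N^{-1/4}$, and column $k$ \emph{large} if $|\phi_k|>N^{-1/4}$. Call the others \emph{small}. Let $\mathcal S$ be the set of large rows and columns. By (\ref{eq:struct}), $|\mathcal S|=\tO(\sqrt N)$. If $\mathcal S$ is empty, then $M\in\mathcal M$.

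By (\ref{eq:struct}), the small columns satisfy $\sum_k(r_\mu\cdot\phi_k)^2=\tO(1)$ for every $\mu$. For a large row, (\ref{eq:spread}) for $(x_k)$, which is trivial in the hard setting, then gives
\[
 \sum_{k\ {\rm small}}\np{M_{\mu k}}^2+\sigma_0^2N\zeta_\mu^2\ge cN\bigl(\min\{|\theta_\mu|^2,1\}+\zeta_\mu^2\bigr)-\tO(1)\ge c\sqrt N .
\]
In the same way, each large column has $\sum_{\mu\ {\rm small}}\np{M_{\mu k}}^2\ge c\sqrt N$.

Let $M^\circ$ be obtained from $M$ by setting the parameters of all large rows and columns to zero. Where a small row meets a small column, $|M^\circ_{\mu k}|=\np{M_{\mu k}}$. Each large row or column contributes $\tO(1)$ to $|M^\circ|^2$. Let $\cE_{\mathcal S}$ be the subspace spanned by the parameters of the members of $\mathcal S$. Then
\[
 Q(M)\ge|M^\circ|^2+c|\mathcal S|\sqrt N\ge\dist(M,\cE_{\mathcal S})^2+c|\mathcal S|\sqrt N .
\]
We have $\dim\cE_{\mathcal S}\le C|\mathcal S|$ and $|M|\le N^{A+4}$. Integrate separately over $\cE_{\mathcal S}$ and its orthogonal complement in $\cE$. The points with a given $\mathcal S$ contribute at most $N^{C|\mathcal S|}e^{-c|\mathcal S|\sqrt N}$ to (\ref{eq:fourier}). The sum over nonempty $\mathcal S$ is negligible, which proves the lemma.

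\section{Proof of Lemma \ref{lem:col}}\label{app:col}

Fix a class $d$. For $\alpha\in\R^p$, consider the probability density
\[
 g(\xi)=Z_\alpha^{-1}1_{O_d}(\xi)\varphi_\Sigma(\xi)\exp\bigl(\alpha\cdot\xi+\wp_d(\xi)/N\bigr).
\]
We choose $\alpha$ so that $g$ has mean $(N/K_d)\Sigma_d$. To see that this is possible, note that by (\ref{eq:constr}) and Lemma \ref{lem:gauss}(a) the limit of this vector is $\E_*[\xi\mid d]$. It lies in the interior of $O_d$, because $O_d$ is convex and $\xi$ has a density. If the term $\wp_d/N$ is omitted, the mean of $g$ is a diffeomorphism from $\alpha\in\R^p$ onto the interior of $O_d$ \cite[Theorem 3.6]{Brown}. Also $\wp_d\le C$. For small $\epsilon$ and large $N$, the implicit function theorem therefore gives a solution $\alpha(\sm)$ with uniformly bounded derivatives of each order. The resulting densities satisfy $g(\xi)\le Ce^{-c|\xi|^2}$.

By (\ref{eq:constr}), the integral in (\ref{eq:Id}) is
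\[
 Z_\alpha^{K_d}\,e^{-N\alpha\cdot\Sigma_d}\,g^{*K_d}(N\Sigma_d).
\]
Let $\hat g$ be the characteristic function of $g$, and fix a small $c_1>0$. The bound on $g$ gives $1/2\le|\hat g(\omega)|\le e^{-c|\omega|^2}$ for $|\omega|\le c_1$, $|\hat g|\le1-c$ elsewhere, and $\int|\hat g|^2\le C$. In the inversion formula, expand $\ln\hat g$ at zero to fourth order. The linear term cancels by the choice of $\alpha$, and the cubic term is odd. Hence
\begin{equation}\label{eq:lclt}
 g^{*K_d}(N\Sigma_d)=(2\pi K_d)^{-p/2}(\det\operatorname{Cov}g)^{-1/2}\bigl(1+O(1/N)\bigr).
\end{equation}
The factor $(2\pi K_d)^{-p/2}$ cancels against the denominator in (\ref{eq:Id}). Taking logarithms and summing over $d$ gives the function $\Psi$ and the first claim.

For $I'_d$, it suffices to prove (\ref{eq:lclt}) for the modified convolution. Put $h=2/N$ and $g^-=g1_{O_d^-}$. Let $\hat g_\lambda(\omega)=\int e^{\rmi\omega\cdot\xi}g^-\rmd\lambda$, the integral being over the coset of $h\GG$. We claim that
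\begin{equation}\label{eq:quad}
 |\hat g_\lambda(\omega)-\hat g(\omega)|\le Ch^2(1+|\omega|)^2 .
\end{equation}
Replacing $g$ by $g^-$ changes $\hat g$ by $O(h^2)$. Next integrate along the first axis, which is the continuous direction of $\GG$. By transversality, the endpoints of a slice of $O_d^-$ are a maximum and a minimum of finitely many affine functions of the other coordinates $\xi'$. The resulting function of $\xi'$ is continuous, and it is smooth off a bounded number of hyperplanes. Its derivatives of order at most two are $O((1+|\omega|)^2e^{-c|\xi'|^2})$.

Apply the midpoint rule on parallelepipeds centered at the lattice points. The error per unit volume is $O(h^2)$ times this derivative bound on those that miss the hyperplanes, and $O(h)$ times it on the others. The latter have weighted volume $O(h)$. This proves (\ref{eq:quad}).

The inversion formula is now an integral over $\R^p$ modulo the annihilator of $h\GG$. Represent each class by a shortest vector $\omega$, and fix a small $c_2>0$.
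\begin{itemize}
\item For $|\omega|\le c_1$, (\ref{eq:quad}) gives $\hat g_\lambda^{K_d}=\hat g^{K_d}(1+O(1/N))$.
\item For $c_1\le|\omega|\le c_2/h$, it gives $|\hat g_\lambda|\le1-c$.
\item For $|\omega|\ge c_2/h$, there is $\xi_0\in h\GG$ with $|\xi_0|\le Ch$ and $|e^{\rmi\omega\cdot\xi_0}-1|\ge c$. Translation invariance of $\lambda$ and transversality give $|\hat g_\lambda|\le C\int|g^-(\xi+\xi_0)-g^-(\xi)|\,\rmd\lambda\le Ch$.
\end{itemize}
By Plancherel's identity, $\int|\hat g_\lambda|^2\le C$. The last two ranges therefore contribute at most $e^{-cN}$, and (\ref{eq:lclt}) holds for the lattice convolution of $g^-$.

Finally, suppose that $\max|\xi_k|>\ell$ or $\sum|\xi_k|^6>C_1N$. Then the same holds, with $C_1/2$ in place of $C_1$, after one of the indices $1,2$ is deleted. Take the deleted vector as the one determined by (\ref{eq:constr}), and bound its factor by $\sup g$. The other vectors are integrated against a product measure of bounded mass, whose factors have Gaussian tails. For large $C_1$ these configurations thus have negligible mass, by a union bound and Rosenthal's inequality. Removing them does not affect (\ref{eq:lclt}).

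\section{Proof of Lemma \ref{lem:row}}\label{app:row}

Let $\psi:[0,\infty)\to[0,1]$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Let $\tilde\sm$ be the moment vector computed with the weight $1-\psi(|\varrho_\mu|/(2\ell))$ on row $\mu$. For a large constant $C_3\ge\sup|\Psi|$, put
\[
 \tilde\Psi(\sm)=\bigl(1-\psi(|\sm-\sm_*|/\epsilon)\bigr)\Psi(\sm)-C_3\psi(|\sm-\sm_*|/\epsilon),
\]
\[
 \mathcal W(\varrho)=\gamma(\varrho)\exp\Bigl(N\tilde\Psi(\tilde\sm)-\ell^7\sum_\mu\psi(|\varrho_\mu|/\ell)\Bigr).
\]
Then $\mathcal W=\gamma e^{N\Psi}$ on the good set, and $\mathcal W\le\gamma e^{N\Psi}$ on the admissible set.

As a function of one coordinate $\varrho_{\mu d}$, $\mathcal W$ is a Gaussian density times $e^{U}$, where the oscillation of $U$ and its first six derivatives are $\tO(1)$. Hence $\int|\partial^6\mathcal W|\le\tO(1)\int\mathcal W$ in this coordinate, whatever the values of the others. By the Euler--Maclaurin formula, replacing the integral by a sum with spacing $2/\sqrt N$ causes a relative error $\tO(N^{-3})$. There are $O(N)$ coordinates, so
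\[
 \int\mathcal W\,\rmd\lambda=(1+O(1/N))\int\mathcal W\,\rmd\varrho\ge(1-C/N)\int_{\rm good}\gamma e^{N\Psi}\rmd\varrho .
\]
The same argument gives $\int\gamma\,\rmd\lambda\le2$. It remains to discard three sets of inadmissible $\varrho$.

First, suppose that some $|\varrho_\mu|>2\ell$. Changing one row alters $N\tilde\Psi(\tilde\sm)$ by $O(\ell^6)$. So this set carries a fraction at most $CNe^{-\ell^7+C\ell^6}$ of the mass of $\mathcal W\lambda$.

Second, suppose that all $|\varrho_\mu|\le2\ell$ and $|\sm-\sm_*|>2\epsilon$. This set has mass at most $2e^{-C_3N}$, which is less than $e^{-N}|\cD|^{-K}$ for large $C_3$.

Third, suppose that only the spread condition fails. Then the second moments are bounded, so at least $N/2$ rows lie in a fixed cube centered at the origin. Under the normalized measure $\mathcal W\lambda$, condition on the set of rows that lie in the cube and on the values of the other rows. Moving one row within the cube changes $\mathcal W$ by a bounded factor. Hence each of these rows, given all the others, has a law that dominates a constant multiple of normalized Haar measure on the cube.

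We claim that, under this normalized Haar measure,
\begin{equation}\label{eq:onerow}
 \E\np{\varrho_\mu\cdot\phi}^2\ge c\min\{\dist(\phi,\HH)^2,1\}.
\end{equation}
Let $\varepsilon^2$ be the left side, which we may assume to be small. If $j$ is uniform on $j_0\ge2$ consecutive integers, then
\[
 \E\np{js+s'}^2\ge\tfrac12\bigl(1-|\E e^{2\rmi js}|\bigr)\ge c\min\{j_0^2\np{s}^2,1\}.
\]
Apply this bound, and its continuous analogue, to each coordinate of $\varrho_\mu$. It shows that $\phi$ is within $C\varepsilon$ of a point $\phi'=(0,\pi\sqrt Nz/2)$ with $z\in\Z^\cD$. On the support of $\lambda$,
\[
 \varrho_\mu\cdot\phi'\equiv\frac\pi2\sum_dK_dz_d\pmod\pi .
\]
As $\varepsilon$ is small, $\sum_dK_dz_d$ must be even. This means that $\phi'\in\HH$, and (\ref{eq:onerow}) follows.

For each fixed $\phi$, Azuma's inequality and (\ref{eq:onerow}) give the bound in (\ref{eq:crit}) outside conditional probability $e^{-cN}$. A net of polynomial size extends it to all $\phi$. The third set therefore carries a fraction at most $e^{-cN}$ of the mass, and the lemma is proved.

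\end{document}
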